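# A Short Proof of Synchronization in Networks of Piecewise-Smooth QUAD Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coraggio, DeLellis, Hogan and di Bernardo showed that identical piecewise-smooth QUAD systems on a connected undirected graph synchronize globally if their coupling is antisymmetric and satisfies a sector bound with gain above an explicit threshold. We give a short proof of this theorem, with the same threshold. We estimate the single-valued vector field of the network and only then pass to Filippov solutions, so no set-valued calculus is needed. One further inequality extends the argument to agents that are QUAD up to a linear term, provided a sufficiently strong layer of sign coupling is added. The resulting threshold for that layer is half the one obtained in later work by Coraggio, DeLellis and di Bernardo.

## I. Introduction

Relays, dry friction and switching converters lead to vector fields that jump across surfaces in the state space. When copies of such a *piecewise-smooth* (PWS) system are linked in a network, one asks how strong the links must be for their states to approach each other. For agents satisfying the QUAD condition, an explicit sufficient gain is given by Coraggio, DeLellis, Hogan and di Bernardo in [1, Theorem 1], with a companion criterion in [1, Theorem 2].

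For continuous vector fields, criteria of this kind go back to Wu and Chua [2]. In [3], a Lyapunov function is formed by summing over all pairs of agents. In [4], that method is extended to nonlinear antisymmetric coupling, for classical solutions and diagonal weights. For PWS agents, bounds on the asymptotic synchronization error are obtained in [5].

The proof in [1] derives the dynamics of the deviations from the average state, expands a set-valued Lie derivative by a sum rule, and bounds a quadratic form written with Kronecker products. The companion criterion also requires a change of coordinates in that form. In [6], networks of non-QUAD agents with linear and sign coupling are treated, through an analysis of the generators of certain polyhedral cones.

*Main contributions.* We prove Theorems 1 and 2 of [1] by one chain of inequalities between pairwise differences. The simplification comes from estimating the vector field *before* regularising it. The estimate confines the velocity to a half-space, and taking closed convex hulls cannot leave a half-space. Error dynamics, generalised gradients, set-valued Lie derivatives, the sum rule and Kronecker products all drop out. For non-QUAD agents with sign coupling, the same chain and an integration over level sets replace the cone analysis of [6].

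The ingredients are classical, and we prove each one that we use. The Lyapunov function is of the type used in [3], [4], and is $N$ times that of [1]. The closest earlier computation is [4, Eq. (10)], which gives the identity in (7) below for diagonal weights by a longer expansion. The idea of Lemma 1 goes back to Filippov [7, §15], Lemma 2 is Fiedler's inequality [8], and (11) is the cut decomposition familiar from the sparsest cut problem [9].

Section II describes the model and Section III collects the hypotheses and two lemmas. Section IV proves the main theorem, Section V extends it to two coupling layers, and Section VI concludes.

## II. Network model

Let $L$ be the Laplacian of an undirected unweighted graph with $N\ge2$ vertices and edge set $\mathcal E$. Its second smallest eigenvalue $\lambda_2$ is positive exactly when the graph is connected. The agents have states $x_i\in\mathbb R^n$ and obey

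$$
\dot x_i=f(x_i;t)-\sum_{j=1}^N L_{ij}\,g(x_i,x_j;t),\qquad i=1,\dots,N. \tag{1}
$$

Stacking the states, we write (1) as $\dot x=\Phi(x;t)$.

Both $f$ and $g$ may be discontinuous. For each $t$ they are locally essentially bounded in the states. This is the standing hypothesis of Filippov's theory [7], [10], on which [1] also relies.

**Definition 1 (Filippov solution).** A *solution* is a locally absolutely continuous curve with $\dot x(t)\in\mathcal F[\Phi](x(t);t)$ for almost all $t$. Here

$$
\mathcal F[\Phi](x;t)\triangleq\bigcap_{r>0}\ \bigcap_{\mathcal N}\overline{\mathrm{co}}\ \Phi\big(\mathcal B_r(x)\setminus\mathcal N;t\big),
$$

where $\mathcal B_r(x)$ is the ball of radius $r$ about $x$, $\mathcal N$ ranges over the Lebesgue null sets, and $\overline{\mathrm{co}}$ is the closed convex hull.

**Definition 2 (Synchronization).** The network is *globally synchronizable* if $\|x_i(t)-x_j(t)\|\to0$ as $t\to\infty$, for all $i,j$ and every solution on $[0,\infty)$.

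Solutions need not be unique. The estimates below also hold for solutions defined only on an interval $[0,T)$.

*Notation.* We set $x_{ij}\triangleq x_i-x_j$. The sum $\sum_{i<j}$ runs over all pairs of agents, and $\sum_{\mathcal E}$ over the edges $\{i,j\}$, each counted once. The norm $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The operations $|\cdot|$ and $\operatorname{sign}$, and inequalities between vectors, are entrywise. For a square matrix, $A>0$ and $A\ge0$ refer to the quadratic form $\xi^{\mathrm T}A\xi$, that is, to the symmetric part $\operatorname{sym}A$. Throughout, $P$ is a fixed symmetric positive definite $n\times n$ matrix.

## III. Mathematical preliminaries

The following two hypotheses are those of [1].

**Definition 3 (QUADness).** The field $f$ is QUAD$(P,Q)$ if, for all $\xi,\eta,t$,

$$
(\xi-\eta)^{\mathrm T}P\,[f(\xi;t)-f(\eta;t)]\le(\xi-\eta)^{\mathrm T}Q(\xi-\eta). \tag{2}
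$$

**Assumption 1.** The coupling is antisymmetric, $g(\xi,\eta;t)=-g(\eta,\xi;t)$, and there are $c\ge0$ and a symmetric matrix $G$ such that, for all $\xi,\eta,t$,

$$
(\xi-\eta)^{\mathrm T}P\,g(\xi,\eta;t)\le-c\,(\xi-\eta)^{\mathrm T}G(\xi-\eta). \tag{3}
$$

Antisymmetry gives $g(\xi,\xi;t)=0$. The linear coupling $g=c\Gamma(\eta-\xi)$ satisfies Assumption 1 with $G=\operatorname{sym}(P\Gamma)$.

Discontinuities enter the argument only through the next lemma.

**Lemma 1.** *Let $V$ be continuously differentiable and let $a\in\mathbb R$. If $\nabla V(y)^{\mathrm T}\Phi(y;t)\le-aV(y)$ for all $y,t$, then every solution satisfies $V(x(t))\le e^{-at}V(x(0))$.*

*Proof.* Fix $x$, $t$ and $\varepsilon>0$. Since $V$ and $\nabla V$ are continuous and $\Phi(\cdot;t)$ is essentially bounded near $x$, almost every $y$ in a small ball about $x$ satisfies

$$
\nabla V(x)^{\mathrm T}\Phi(y;t)\le-aV(y)+\|\nabla V(x)-\nabla V(y)\|\,\|\Phi(y;t)\|\le-aV(x)+\varepsilon .
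$$

The set $\{v:\nabla V(x)^{\mathrm T}v\le-aV(x)+\varepsilon\}$ is closed and convex, so it contains $\mathcal F[\Phi](x;t)$. As $\varepsilon$ is arbitrary, the locally absolutely continuous function $e^{at}V(x(t))$ has nonpositive derivative almost everywhere. ∎

**Lemma 2.** *If $G=G^{\mathrm T}\ge0$, then for all $x_1,\dots,x_N\in\mathbb R^n$,*

$$
N\sum_{\mathcal E}x_{ij}^{\mathrm T}Gx_{ij}\ \ge\ \lambda_2\sum_{i<j}x_{ij}^{\mathrm T}Gx_{ij}. \tag{4}
$$

*Proof.* The form $\xi^{\mathrm T}G\xi$ is a sum of squares of linear forms, so it suffices to treat $n=1$ and $G=1$. A common shift of the $x_i$ changes neither side, so assume $\sum_i x_i=0$. Then (4) reads $Nx^{\mathrm T}Lx\ge N\lambda_2\|x\|^2$. This holds because $x$ is orthogonal to the first eigenvector $(1,\dots,1)^{\mathrm T}$ of $L$. ∎

## IV. Convergence analysis

### A. The main estimate

Define

$$
V(x)\triangleq\frac12\sum_{i<j}x_{ij}^{\mathrm T}Px_{ij}. \tag{5}
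$$

**Theorem 1.** *Let $f$ be QUAD$(P,Q)$ and let $g$ satisfy Assumption 1 with $G\ge0$. If*

$$
c\lambda_2G-Q>0, \tag{6}
$$

*then (1) is globally synchronizable. More precisely, every solution satisfies $V(x(t))\le e^{-at}V(x(0))$, where*

$$
a\triangleq\frac{2\lambda_{\min}(c\lambda_2G-\operatorname{sym}Q)}{\lambda_{\max}(P)}>0 .
$$

*Proof.* The gradient of $V$ with respect to $x_i$ is $p_i=P\sum_k x_{ik}$, so $p_i-p_j=NPx_{ij}$. In (1), an edge $\{i,j\}$ adds $g(x_i,x_j;t)$ to the velocity of agent $i$ and subtracts it from that of agent $j$. Hence, for all $x$ and $t$,

$$
\begin{aligned}
\nabla V^{\mathrm T}\Phi
&=\sum_{i<j}x_{ij}^{\mathrm T}P\,[f(x_i;t)-f(x_j;t)]+N\sum_{\mathcal E}x_{ij}^{\mathrm T}P\,g(x_i,x_j;t)\\
&\le\sum_{i<j}x_{ij}^{\mathrm T}Qx_{ij}-cN\sum_{\mathcal E}x_{ij}^{\mathrm T}Gx_{ij}\\
&\le-\sum_{i<j}x_{ij}^{\mathrm T}(c\lambda_2G-Q)\,x_{ij}\ \le\ -aV .
\end{aligned} \tag{7}
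$$

The first inequality uses (2) and (3), the second uses (4), and the third uses the definition of $a$. Lemma 1 gives the decay of $V$. Since $P>0$, every $x_{ij}$ tends to zero. ∎

The hypotheses were applied only to actual values of $f$ and $g$. Regularising the terms of (1) separately would require transferring them to set-valued maps. That is delicate for antisymmetry: a sign function at zero becomes $[-1,1]$, and independent selections at the two ends of an edge need not cancel.

### B. The critical gains

Both criteria of [1] for QUAD agents are instances of (6).

**Corollary 1 (Theorem 1 of [1]).** *Let the graph be connected, let $f$ be QUAD$(P,Q)$, and let $g$ satisfy Assumption 1 with $G>0$. Then (1) is globally synchronizable if*

$$
c>\frac{\|Q\|}{\lambda_2\,\lambda_{\min}(G)} .
$$

*Proof.* For $\xi\ne0$, we have $\xi^{\mathrm T}(c\lambda_2G-Q)\xi\ge\big(c\lambda_2\lambda_{\min}(G)-\|Q\|\big)\|\xi\|^2>0$. ∎

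**Corollary 2 (Theorem 2 of [1]).** *Let $f$ be QUAD$(P,Q)$ and let $g$ satisfy Assumption 1 with $G\ge0$. Suppose that*

- *$Q=Q^-+Q'$, with $Q^-<0$ and $Q'$ symmetric;*
- *$Q'$ and $G$ have a common eigenbasis, with eigenvalues $q_h$ and $\gamma_h$ on its $h$-th vector;*
- *$\gamma_h>0$ whenever $q_h>0$.*

*Then (1) is globally synchronizable if $c\lambda_2\ge q_h/\gamma_h$ for every $h$ with $q_h>0$. If there is no such $h$, any $c\ge0$ suffices.*

*Proof.* The symmetric matrix $c\lambda_2G-Q'$ has eigenvalues $c\lambda_2\gamma_h-q_h\ge0$. Adding $-Q^->0$ gives (6). ∎

The eigenvalues are paired through the common eigenbasis, as in the proof in [1]. The statement there assumes $G>0$. Allowing $G\ge0$ also covers [1, Corollary 1], where $P=I$ and the matrices $Q'$ and $G=\Gamma$ are diagonal.

### Example

Take $f(\xi)=(-\xi_1+2\xi_2,\ \xi_2-\operatorname{sign}\xi_2)^{\mathrm T}$, with linear coupling through $\Gamma=\operatorname{diag}(0,1)$. Since the sign function is nondecreasing, $f$ is QUAD$(I,Q)$ with

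$$
Q=\begin{bmatrix}-1&1\\1&1\end{bmatrix},\qquad c\lambda_2G-Q=\begin{bmatrix}1&-1\\-1&c\lambda_2-1\end{bmatrix}.
$$

By Theorem 1, the network synchronizes exponentially whenever $c\lambda_2>2$.

## V. Multiplex networks of non-QUAD systems

### A. Adding a discontinuous layer

Fields such as $f(\xi)=\operatorname{sign}\xi$ are not QUAD, but satisfy the following weaker hypothesis, also used in [1].

**Assumption 2.** For some $m\in\mathbb R^n$, inequality (2) holds with $m^{\mathrm T}|\xi-\eta|$ added to its right-hand side.

Following [1], we add sign coupling along a second undirected unweighted graph on the same vertices, with edge set $\mathcal E_{\mathrm d}$ and Laplacian $L^{\mathrm d}$:

$$
\dot x_i=f(x_i;t)-\sum_jL_{ij}\,g(x_i,x_j;t)-c_{\mathrm d}\sum_jL^{\mathrm d}_{ij}\,\Gamma_{\mathrm d}\operatorname{sign}(x_j-x_i). \tag{8}
$$

For a set $S$ of vertices, let $b(S)$ count the edges of $\mathcal E_{\mathrm d}$ with exactly one end in $S$. The *minimum density* [6] of the second graph is

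$$
\delta\triangleq\frac N2\,\min_{0<|S|<N}\frac{b(S)}{|S|\,(N-|S|)} . \tag{9}
$$

**Theorem 2.** *Consider (8) with $c_{\mathrm d}\ge0$, and suppose that*

- *$f$ satisfies Assumption 2;*
- *$g$ satisfies Assumption 1 with $G\ge0$;*
- *there is a vector $w\ge0$ with $\xi^{\mathrm T}P\Gamma_{\mathrm d}\operatorname{sign}\xi\ge w^{\mathrm T}|\xi|$ for all $\xi$.*

*Then the conclusions of Theorem 1 hold for (8) if*

$$
c\lambda_2G-Q>0\qquad\text{and}\qquad 2\delta c_{\mathrm d}\,w\ge m. \tag{10}
$$

*Proof.* For $y\in\mathbb R^N$ and $s\in\mathbb R$, put $S_s=\{i:y_i>s\}$. By (9),

$$
Nb(S_s)\ge2\delta\,|S_s|\,(N-|S_s|).
$$

Here $b(S_s)$ counts the edges separated by $S_s$, and $|S_s|(N-|S_s|)$ counts all the pairs it separates. A pair $\{i,j\}$ is separated for $s$ in an interval of length $|y_i-y_j|$. Integrating over $s$ therefore gives

$$
N\sum_{\mathcal E_{\mathrm d}}|y_i-y_j|\ \ge\ 2\delta\sum_{i<j}|y_i-y_j|. \tag{11}
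$$

The sign coupling is antisymmetric, so the computation (7) applies to (8), and its upper bound acquires the additional terms

$$
\sum_{i<j}m^{\mathrm T}|x_{ij}|-c_{\mathrm d}N\sum_{\mathcal E_{\mathrm d}}w^{\mathrm T}|x_{ij}| .
$$

By (11) in each coordinate, these total at most $\sum_{i<j}(m-2\delta c_{\mathrm d}w)^{\mathrm T}|x_{ij}|\le0$. Lemma 1 completes the proof. ∎

### B. Comparison with earlier thresholds

*Two agents.* Let $N=2$, let both graphs be a single edge, and take $g=c\Gamma(\eta-\xi)$ and $P\Gamma_{\mathrm d}=\operatorname{diag}(w)$. Then $\lambda_2=2$ and $\delta=1$. Moreover, (11) is an identity, so the sign of $c_{\mathrm d}$ plays no role. Condition (10) becomes

$$
2c\operatorname{sym}(P\Gamma)-Q>0,\qquad 2c_{\mathrm d}w\ge m .
$$

Checking the first inequality as in Corollary 1 gives [1, Theorem 3]. Checking it as in Corollary 2 gives [1, Theorem 4] when $P\Gamma$ is symmetric and positive semidefinite.

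This last restriction is not printed in [1, Theorem 4], but the argument to which its proof refers uses it, and the statement fails without a sign condition. Indeed, take $n=1$, $f(\xi)=-\xi$, $Q^-=\Gamma=-1$, $Q'=0$, $P=\Gamma_{\mathrm d}=m=c=1$ and $c_{\mathrm d}=1/2$. The printed hypotheses hold, yet $\dot x_{12}=x_{12}-\operatorname{sign}x_{12}$ has the constant solution $x_{12}=1$.

*Any number of agents.* In [6, Theorem 6], both graphs are connected, $g$ is linear with $G>0$, and the extra term in Assumption 2 is replaced by $(\xi-\eta)^{\mathrm T}M\operatorname{sign}(\xi-\eta)$. Write

$$
\mu_\infty(A)=\max_h\Big(A_{hh}+\sum_{k\ne h}|A_{hk}|\Big),\qquad\mu^-_\infty(A)=-\mu_\infty(-A).
$$

Assuming $\mu^-_\infty(P\Gamma_{\mathrm d})>0$, that theorem gives synchronization for

$$
c>\frac{\lambda_{\max}(\operatorname{sym}Q)}{\lambda_2\lambda_{\min}(G)},\qquad c_{\mathrm d}\ge\frac{\mu_\infty(M)}{\delta\,\mu^-_\infty(P\Gamma_{\mathrm d})}.
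$$

Bounding off-diagonal terms by their absolute values gives

$$
\mu^-_\infty(A)\sum_h|\xi_h|\ \le\ \xi^{\mathrm T}A\operatorname{sign}\xi\ \le\ \mu_\infty(A)\sum_h|\xi_h| .
$$

Thus Theorem 2 applies with $m_h=\mu_\infty(M)$ and $w_h=\mu^-_\infty(P\Gamma_{\mathrm d})$ for all $h$. For nonnegative gains, it yields synchronization with the same threshold on $c$ and half the threshold on $c_{\mathrm d}$.

### Example

In [1], ten bistable agents with $f(\xi)=(\xi_2,\ -\xi_1-\xi_2+\operatorname{sign}\xi_1)^{\mathrm T}$ are studied numerically. Both layers are the same path, and $\Gamma=\Gamma_{\mathrm d}=I$. With $d=\xi-\eta$,

$$
d^{\mathrm T}[f(\xi)-f(\eta)]\le-d_2^2+2|d_2| .
$$

Hence we may take $P=G=I$, $Q=\operatorname{diag}(0,-1)$, $m=(0,2)^{\mathrm T}$ and $w=(1,1)^{\mathrm T}$. The minimum in (9) is attained by cutting the middle edge, so $\delta=1/5$. Theorem 2 gives exponential synchronization for all $c>0$ and $c_{\mathrm d}\ge5$.

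## VI. Conclusion

The synchronization criteria of [1] for QUAD agents follow from a pointwise estimate on pairwise differences, which passes to Filippov solutions by convexity. The graph enters only through a comparison between a sum over edges and a sum over all pairs. For squared differences, the constant in that comparison is $\lambda_2/N$. For absolute differences it is $2\delta/N$, which gives the threshold for sign coupling under Assumption 2.
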